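\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{property}[thm]{Property}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Gb}{\overline{G}}

\begin{document}

\title{UNIFORM TWO-SIDED ESTIMATES FOR LOSSES IN $M/GI/m/n$ QUEUES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stationary loss probability of the $M/GI/m/n$ queueing system with $m\ge1$ servers and $n\ge1$ waiting places is estimated from both sides. The service time is only assumed to be positive with a finite mean, which is taken as the unit of time. Let $Y$ be the equilibrium residual service time. At the critical load it is proved that the loss probability lies between $b/20$ and $5b$, where $b=\E\min\{Y/n,\,1/(1+mb)\}$. This also gives the loss probability up to absolute constant factors in overload. At every load below the critical one, the logarithm of the ratio of idle capacity to lost traffic is shown to equal, up to absolute constant factors, the root of a truncated Cram\'er--Lundberg equation. None of the constants depends on $m$, $n$, the load or the service time distribution.
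\end{abstract}
\maketitle

\section{Introduction}

The basic question about a queueing system with finite capacity is what fraction of its customers it loses. For the $M/GI/m/0$ system the answer is Erlang's formula, which involves only the mean service time (Sevastyanov \cite{Sev}). For the $M/GI/m/n$ system with $n\ge1$ waiting places the answer depends on the service time distribution, and for $m\ge2$ no general formula is known.

Abramov \cite{Abr} approached these systems through the critical case, in which the arrival rate equals the service capacity. There the expected number of losses in a busy period is independent of $n$ for one server \cite{Abr97,Rig,Wol} and for exponential service \cite{PRX}. He asked how much of the Markovian picture survives for several servers with general service, in particular for NBU and NWU distributions. The present paper takes up this question for the loss probability itself, and at all loads. The statements of \cite{Abr} on general service times are not used.

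Earlier work is mainly of three kinds. There are approximations, such as those of Nozaki and Ross \cite{NR}, Kimura \cite{Kim} and Whitt \cite{W04}, which come without error bounds. There are limit theorems for particular distributions and scalings, such as \cite{W05}. And there are qualitative comparisons, due to Sonderman \cite{Son} and Berger and Whitt \cite{BW}. More is known when the waiting room is infinite. For a fixed number of servers, light tails give the exponential decay rate of one fast server \cite{SS}, while heavy tails produce congestion through several simultaneous long services \cite{FK}. Upper bounds for the queue length that are uniform in the number of servers were found by Li and Goldberg \cite{LG} under a moment of order greater than two, and by Hong \cite{Hong} under a bounded mean residual life. Infinite variance is treated in \cite{GL} in the Halfin--Whitt scaling. We know of no earlier two-sided estimate of the loss probability that is uniform in all the parameters of the system.

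We establish the following results. Customers arrive at rate $\lambda$ and are served in order of arrival. The service time $S>0$ has distribution function $G$, and the unit of time is chosen so that $\E S=1$. Let $Y$ have the density $\Gb=1-G$. Write $B=B_{m,n}$ for the stationary loss probability, and put
\[
\rho=\lambda/m,\qquad \Delta=m-\lambda,\qquad \ell=\lambda B .
\]
Throughout, $m\ge1$ and $n\ge1$, except in the symbol $B_{m,0}$. Let $b>0$ be the root of
\begin{equation}\label{b}
b=\E\min\Big\{\frac Yn,\ \frac1{1+mb}\Big\}.
\end{equation}
The right-hand side is positive, continuous and nonincreasing in $b$, so the root is unique. It satisfies $b(1+mb)\le1$, and hence $b<2/3$. Theorem \ref{T1} states that
\[
b/20\le B\le 5b\qquad\text{if }\rho=1,
\]
and that $\ell$ is within absolute constant factors of $\lambda-m+mb$ if $\rho\ge1$.

For $\rho<1$ put $d=1+\Delta+mb$, and let $I>0$ be the root of
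\begin{equation}\label{I}
\rho\,\E\exp\Big(\min\Big\{\rho\,(e^{I/n}-1)\,Y,\ \frac Id\Big\}\Big)=1 .
\end{equation}
The left-hand side increases continuously and strictly from $\rho$ to infinity, so this root is unique too. Theorem \ref{T2} states that, for absolute constants $0<c<C<\infty$,
\[
\frac{1-\rho}{e^{CI}-1}\le\rho B\le\frac{1-\rho}{e^{cI}-1}.
\]
Below the critical load it is therefore the exponent, and not $B$ itself, that is determined up to a constant factor. Without the term $I/d$, \eqref{I} is the Cram\'er--Lundberg equation of a single-server queue. The truncation expresses that one customer, however long, holds only one server. In this way one equation covers light and heavy tails, few and many servers, and small and large waiting rooms.

As an example, let $\rho=1$ and $\Gb(x)\asymp x^{-\gamma}$ for large $x$, where $1<\gamma<2$. Then $\E(Y\wedge\tau)\asymp\min\{\tau,\tau^{2-\gamma}\}$, and \eqref{b} gives three regimes, with constants depending only on $G$:
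\[
B_{m,n}\asymp
\begin{cases}
m^{-1/2},& n\le m^{1/2},\\
(n^{\gamma-1}m^{2-\gamma})^{-1/(3-\gamma)},& m^{1/2}\le n\le m^{1/(\gamma-1)},\\
n^{1-\gamma},& n\ge m^{1/(\gamma-1)}.
\end{cases}
\]

The proofs do not require the stationary distribution of the residual service times. For the upper bound, the equation for the discounted number of losses is averaged over \emph{independent} residual times. Independent residual times are an approximating assumption in \cite{NR}. Here they are a trial measure, and the resulting error telescopes over the levels of the queue. Bounding errors by differences of a value function is the idea of the Markov reward approach (see \cite{MvD}), and truncation followed by exponential tilting goes back to inequalities of Fuk--Nagaev type \cite{FN}. For the lower bound, the system is compared with the $M/GI/\infty$ system. The effect of waiting is controlled by resampling the service time of a waiting customer.

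The paper is organized as follows. Section \ref{S2} collects what is needed about the explicitly solvable systems. Section \ref{S3} proves the two basic inequalities for $M/GI/m/n$ systems. Section \ref{S4} deduces the theorems, together with explicit bounds of Kingman and Lundberg type. Section \ref{S5} extends one of these bounds to batch arrivals. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{The $M/M/m/n$ and $M/GI/m/0$ queueing systems}\label{S2}

In the stationary $M/GI/m/0$ system the number $K$ of busy servers has the Poisson distribution with parameter $\lambda$, conditioned on $K\le m$ \cite{Sev}. Thus
\begin{equation}\label{Erl}
\frac1{B_{m,0}}=\sum_{j=0}^m\ \prod_{i=0}^{j-1}\frac{m-i}{\lambda}.
\end{equation}
In the $M/M/m/n$ system with $\lambda=m$ the states $m,\dots,m+n$ are equally likely, so its loss probability is
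\begin{equation}\label{MM}
B^{M}_{m,n}=\frac1{n+1/B_{m,0}} .
\end{equation}

\begin{lem}\label{L0}
If $\lambda=m$, then $B_{m,0}(1+mB_{m,0})\le1$. If $\lambda<m$, then
\[
\log\Big(1+\frac{\Delta}{\lambda B_{m,0}}\Big)\ge\frac{2+\Delta}{4}\,\log\frac1\rho .
\]
\end{lem}

\begin{proof}
For $\lambda=m$ we have $\E K=m(1-B_{m,0})$ and $\E K(K-1)=m(\E K-mB_{m,0})$. Hence $0\le\operatorname{Var}K=m(1-B_{m,0}-mB_{m,0}^2)$.

For $\lambda<m$ keep in \eqref{Erl} the terms with $j\le k=\lfloor\Delta/2\rfloor+1$. Each of their factors is at least $y=1+\Delta/(2\lambda)\ge\rho^{-1/2}$. Summing the geometric series gives $\Delta/(\lambda B_{m,0})\ge y^{k+1}-1$, and $k+1\ge1+\Delta/2$.
\end{proof}

\section{$M/GI/m/n$ queueing systems}\label{S3}

We first check that a steady state exists. Start the system empty. The expected number of service starts in a unit interval is at most $n+\lambda$. So, at any time, the probability that some residual service time exceeds $x$ is at most $(n+\lambda)\sum_{j\ge0}\Gb(x+j)$. The waiting customers add at most $n$ independent service times. The workload is therefore tight, uniformly in time, and the probability of an empty system is bounded away from zero. Hence the busy cycle has a finite mean. Since it contains an independent exponential idle period, the probability that the system is full at time $t$ converges. The limit is $B$, and $\ell$ is the long-run rate of losses.

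The first lemma bounds $\ell$ from above.

\begin{lem}\label{LU}
Let $0<\tau\le\infty$ and $\kappa\ge0$. Put
\[
p=\PP\{Y\ge\tau\},\qquad A=\E[e^{\kappa Y};Y<\tau],\qquad H=\E\Big[\frac{e^{\kappa Y}-1}{\kappa};Y<\tau\Big],
\]
where $H=\E[Y;Y<\tau]$ if $\kappa=0$, and suppose that $H<\infty$. Let $N$ be binomial with parameters $m$ and $\pi=A/(A+p)$. Then for every $a\ge A$
\begin{equation}\label{upper}
\ell\le\E\Big(\lambda-\frac Na\Big)^++\frac{3m\pi H}{a(1-p)^2}\Big(\sum_{q=0}^{n-1}(1+\kappa a)^q\Big)^{-1}.
\end{equation}
\end{lem}

The proof is preceded by two properties. We say that the system starts from $(q,\mathbf r)$, where $0\le q\le n$ and $\mathbf r\in[0,\infty)^m$, if $q$ customers are waiting and server $i$ becomes free at time $r_i$. A server with $r_i=0$ takes a waiting customer at once, if there is one. Let $L(t;q,\mathbf r)$ be the expected number of losses up to time $t$.

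A \emph{control} is a way of running the same system in which one may also refuse arrivals, remove waiting customers and postpone service starts. We require that the service times of the customers actually served, listed in order of their starts, be independent with distribution $G$ and independent of the arrivals. The next property is a comparison of the kind used in \cite{Son,BW}.

\begin{property}\label{P1}
Under any control, the expected number of customers refused or removed up to time $t$ is at least $L(t;q,\mathbf r)$.
\end{property}

\begin{proof}
Give the uncontrolled system the same arrivals and the same sequence $S_1,S_2,\dots$ of service times. We compare the paths. Change the control after time $t$ so that it serves everyone then present and refuses everyone else. Number the customers whose service it starts by $1,\dots,K$. Let $t_k'$ be their arrival times (zero for the initial customers) and $s_k'$ their starting times. Define $t_k$ and $s_k$ in the same way for the uncontrolled system.

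Let $e_k(j)$ be the $j$th smallest of $r_1,\dots,r_m,s_1+S_1,\dots,s_{k-1}+S_{k-1}$, with $e_k(j)=0$ for $j\le0$, and define $e_k'(j)$ likewise. In the uncontrolled system, customer $k>q$ is the first one to arrive after customer $k-1$ and not before $e_k(k-n)$. Also $s_k=\max\{t_k,e_k(k)\}$. The capacity constraints force the control to satisfy
\[
t_k'\ge e_k'(k-n),\qquad s_k'\ge\max\{t_k',e_k'(k)\}.
\]
By induction on $k$, customer $k$ of the uncontrolled system comes no later in the order of arrival than customer $k$ of the control, and $s_k\le s_k'$. So the uncontrolled system has kept at least $K$ customers by time $t$.
\end{proof}

Three consequences, in which $\lambda<\lambda'$, will be used:
\begin{equation}\label{mono}
B_{m,n}\le B_{m,0},\qquad B(\lambda)\le B(\lambda'),\qquad \ell(\lambda')\le\ell(\lambda)+\lambda'-\lambda .
\end{equation}
For the first, refuse everyone who would have to wait. For the second, add an independent Poisson stream of fictitious customers of rate $\lambda'-\lambda$. For the third, refuse an independently thinned stream of that rate.

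Fix $\alpha>0$. The expected discounted number of losses is
\[
V(q,\mathbf r)=\alpha\int_0^\infty e^{-\alpha t}L(t;q,\mathbf r)\,dt\le\lambda/\alpha .
\]
It is symmetric in $\mathbf r$, and $\alpha V(0,\mathbf 0)\to\ell$ as $\alpha\to0$. Write
\[
\nabla V(q,\mathbf r)=V(q+1,\mathbf r)-V(q,\mathbf r),\qquad U(x)=\sum_{j\ge0}\PP\{S_1+\dots+S_j<x\},
\]
and $\mathbf r'=(r_2,\dots,r_m)$.

\begin{property}\label{P2}
The function $V$ is nondecreasing and Lipschitz in $\mathbf r$, and
\begin{equation}\label{diff}
0\le\nabla V\le1,\qquad V(q,x,\mathbf r')-V(q,0,\mathbf r')\le U(x).
\end{equation}
For $q<n$ and almost every $\mathbf r$,
\begin{equation}\label{back}
\alpha V(q,\mathbf r)=\lambda\nabla V(q,\mathbf r)-\sum_{i=1}^m\frac{\partial V}{\partial r_i}(q,\mathbf r).
\end{equation}
\end{property}

\begin{proof}
We apply Property \ref{P1} to suitable controls. A system can imitate one with larger $\mathbf r$ by postponing starts. It can imitate one with an extra waiting customer by introducing a fictitious customer, and one with a customer fewer by removing a customer. This gives the monotonicity and the bounds on $\nabla V$. Refusing all arrivals in $(0,\varepsilon]$ gives $V(q,\mathbf r+\varepsilon\mathbf 1)\le V(q,\mathbf r)+\lambda\varepsilon$. Together with the monotonicity, this is the Lipschitz property.

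Next, from $(q,x,\mathbf r')$ imitate the system started from $(q,0,\mathbf r')$, in which customers take the free server of lowest index. Discard each customer whom that system starts at server~1 before time $x$. The server and the starting time of the $k$th service are determined by the arrivals and the first $k-1$ service times. Hence, given the arrivals, the service times of the customers not discarded are independent with distribution $G$, and we have a control. The same is true of the successive service times at server~1 of the imitated system. So the expected number discarded is at most $U(x)$.

Finally, if $q<n$ and all $r_i>0$, conditioning on the arrivals in $(0,\varepsilon]$ gives
\[
V(q,\mathbf r)=(1-\alpha\varepsilon-\lambda\varepsilon)V(q,\mathbf r-\varepsilon\mathbf 1)+\lambda\varepsilon V(q+1,\mathbf r-\varepsilon\mathbf 1)+o(\varepsilon).
\]
This yields \eqref{back} wherever $V(q,\cdot)$ is differentiable, which is almost everywhere.
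\end{proof}

\begin{proof}[Proof of Lemma \ref{LU}]
Define
\[
\nu(x)=\frac1{A+p}\,\E\big[e^{\kappa(S\wedge\tau-x\wedge\tau)};\,S>x\big],\qquad x\ge0 .
\]
Since $\E f(Y)=\E\int_0^Sf(y)\,dy$, this function has mass $\pi$ on $[0,\tau)$ and mass $1-\pi$ elsewhere. Let $R$ have the density $\nu/\pi$ on $[0,\tau)$. For bounded Lipschitz $f$, integration by parts on $[0,S]$ gives
\[
\int_0^\infty f'(x)\nu(x)\,dx=\frac{\E f(S)-f(0)\,\E e^{\kappa(S\wedge\tau)}}{A+p}+\kappa\pi\,\E f(R).
\]
As $\E e^{\kappa(S\wedge\tau)}=1+\kappa A$, this reads
\begin{equation}\label{parts}
\int_0^\infty f'(x)\nu(x)\,dx=\frac\pi A\big(\E f(S)-f(0)\big)+\kappa\pi\big(\E f(R)-f(0)\big).
\end{equation}

Now let $r_1,\dots,r_m$ be independent with density $\nu$, and independent of $R$ and $S$. Let $N$ be the number of them below $\tau$. Put
\[
z_q=\E V(q,0,\mathbf r'),\qquad u_q=\E V(q,R,\mathbf r')-z_q .
\]
By Property \ref{P2}, $0\le u_q\le\E U(R)$. A free server takes a waiting customer at once, so $\E V(q,S,\mathbf r')=z_{q+1}$ for $q<n$. Averaging \eqref{back} and using \eqref{parts} in each coordinate, we obtain
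\[
\alpha\E V(q,\mathbf r)=\lambda\E\nabla V(q,\mathbf r)-\frac{m\pi}A(z_{q+1}-z_q)-m\kappa\pi u_q .
\]
Since $z_{q+1}\ge z_q$, replacing $A$ by $a$ can only increase the right-hand side. By symmetry,
\[
\E[N\,\nabla V(q,\mathbf r)]=m\pi\,(z_{q+1}-z_q+u_{q+1}-u_q).
\]
We eliminate $z_{q+1}-z_q$ and use $0\le\nabla V\le1$ and $V\ge V(0,\mathbf 0)$. The result is
\[
\alpha V(0,\mathbf 0)\le\E\Big(\lambda-\frac Na\Big)^++\frac{m\pi}a\big(u_{q+1}-(1+\kappa a)u_q\big),\qquad 0\le q<n .
\]
Multiply by $(1+\kappa a)^{n-1-q}$ and sum over $q$. The last terms telescope, and $u_0\ge0$. Therefore
\begin{equation}\label{tele}
\alpha V(0,\mathbf 0)\le\E\Big(\lambda-\frac Na\Big)^++\frac{m\pi u_n}a\Big(\sum_{q=0}^{n-1}(1+\kappa a)^q\Big)^{-1}.
\end{equation}

It remains to bound $u_n$. Lorden's inequality \cite{Lor} says that the renewal function of a positive variable $\zeta$, counting the renewal at zero, is at most $x/\E\zeta+\E\zeta^2/(\E\zeta)^2$. For $x\le\tau$ the value $U(x)$ is unchanged if $S$ is replaced by $\zeta=S\wedge\tau$. Here $\E\zeta=1-p$ and $\E\zeta^2=2\E[Y;Y<\tau]\le2H$. Also
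\[
\E R=\frac1A\,\E\int_0^\zeta xe^{\kappa(\zeta-x)}\,dx=\frac HA\le\frac H{1-p}.
\]
Hence $u_n\le\E U(R)\le3H/(1-p)^2$. Letting $\alpha\to0$ in \eqref{tele} proves the lemma.
\end{proof}

The second lemma bounds $\ell$ from below.

\begin{lem}\label{LL}
Let $t>0$, and let $\psi\ge0$ be bounded and measurable. Let $X$ be the sum of $\psi(s)$ over the points of a Poisson process of intensity $\lambda(t+s)G(ds)$, independent of $S$. Then for every continuous nondecreasing $\varphi:\mathbb R\to[0,1]$
\begin{equation}\label{lower}
\ell\ge\Big(\lambda-\frac nt\Big)\E\big[S\big(\varphi(X+\psi(S))-\varphi(X)\big)\big]-\Big(\Delta+\frac nt\Big)\E\varphi(X).
\end{equation}
\end{lem}

\begin{proof}
Represent the customers by a Poisson process $\Pi$ of points $(v,s)$ with intensity $\lambda\,dv\,G(ds)$, where $v\in\mathbb R$ is the arrival time and $s$ the service time. Start the system empty at time $-T<0$, and regard all earlier customers as lost. We use Mecke's formula \cite[Theorem 4.1]{LP}: for measurable $g\ge0$,
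\[
\E\sum_{(v,s)\in\Pi}g(v,s,\Pi)=\lambda\iint\E g(v,s,\Pi\cup\{(v,s)\})\,dv\,G(ds).
\]

Let $f(v,s)$ be the length of $[v,v+s]\cap[0,t]$, so that $\int f(v,s)\,dv=ts$. Realize $X$ as the sum of $\psi(s)$ over the points of $\Pi$ with $f(v,s)>0$. Let $F$ be the sum of $f$ over all customers, and $F_0$ its sum over the lost ones. Whether a customer is lost does not depend on that customer's service time, so $\E F_0\to\ell t$ as $T\to\infty$, by dominated convergence. Mecke's formula gives
\begin{equation}\label{EF}
\E[F\varphi(X)]=\lambda t\,\E[S\varphi(X+\psi(S))].
\end{equation}

If an accepted customer starts service at time $v'\ge v$, then
\[
f(v,s)-f(v',s)=\int_v^{v'}\big(\mathbf 1_{[0,t]}(u)-\mathbf 1_{[0,t]}(u+s)\big)du\le\int_v^{v'}\mathbf 1\{0\le u\le t<u+s\}\,du .
\]
The quantities $f(v',s)$ add up to the work done in $[0,t]$, which is at most $mt$. Hence
\begin{equation}\label{path}
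F\le F_0+mt+D,\qquad D=\int_0^t\ \sum_{(v,s)\text{ waiting at }u}\mathbf 1\{u+s>t\}\,du .
\end{equation}

Let $\chi(v,u)$ be the indicator that a customer arriving at time $v$ would be in the waiting room at time $u$. It is determined by the points of $\Pi$ before $v$, and does not involve the customer's own service time. Adding the point $(v,s)$ increases $X$ by at most $\psi(s)$, so
\[
\E[D\varphi(X)]\le\int G(ds)\int_0^t\mathbf 1\{u+s>t\}\Big(\lambda\int\E[\chi(v,u)\varphi(X+\psi(s))]\,dv\Big)du .
\]
Keep $s$ fixed, and insert at time $v$ a customer with a new, independent service time. This leaves $\chi(v,u)$ unchanged and does not decrease $X$. By Mecke's formula, read from right to left, the expression in large parentheses is thus at most $\E[Q(u)\varphi(X+\psi(s))]$, where $Q(u)\le n$ is the number waiting at time $u$. Consequently
\[
\E[D\varphi(X)]\le n\,\E[S\varphi(X+\psi(S))].
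\]
Multiply \eqref{path} by $\varphi(X)$, take expectations, use \eqref{EF} and let $T\to\infty$. We get
\[
\ell t\ge(\lambda t-n)\E[S\varphi(X+\psi(S))]-mt\,\E\varphi(X),
\]
which is \eqref{lower} because $\E S=1$.
\end{proof}

\section{Theorems on losses in $M/GI/m/n$ queueing systems}\label{S4}

\begin{thm}\label{T1}
Let $m,n\ge1$ and $\E S=1$, and let $b$ be the root of \eqref{b}. If $\lambda=m$, then
\[
\frac b{20}\le B_{m,n}\le5b .
\]
If $\lambda\ge m$, then $\frac1{21}(\lambda-m+mb)\le\lambda B_{m,n}\le\lambda-m+5mb$.
\end{thm}

\begin{proof}
Let $\lambda=m$, $\tau=n/(1+mb)$ and $p=\PP\{Y\ge\tau\}$. Equation \eqref{b} says that $\E(Y\wedge\tau)=nb$, or
\[
b=b_1+b_2,\qquad b_1=\frac{\E[Y;Y<\tau]}n,\qquad b_2=\frac p{1+mb}.
\]

\emph{Upper bound.} If $p\ge1/5$, then $5b(1+5mb)\ge5p\ge1$. So $B\le B_{m,0}\le5b$ by \eqref{mono} and Lemma \ref{L0}.

If $p<1/5$, apply Lemma \ref{LU} with $\kappa=0$ and $a=A=\pi=1-p$. It gives
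\[
B\le\eta+\frac{75}{16}\,b_1,\qquad \eta=\E\Big(1-\frac N{m(1-p)}\Big)^+ .
\]
Writing $N$ as a sum of $m$ indicators shows that $\eta\le p$. The variance of $N$ gives $\eta^2\le p/(4m(1-p))\le5p/(16m)$. If $mb\le3$, then $\eta\le p\le4b_2$. If $mb>3$, then $p\le\frac43mb\,b_2$, so $\eta\le\sqrt{b\,b_2}\le b/4+b_2$. In both cases $B\le(\frac14+\frac{75}{16})b<5b$.

\emph{Lower bound.} In Lemma \ref{LL} take $\psi(s)=s\wedge2\tau$ and $t=22n/(mb)$. Put $\Psi=\E[S\psi(S)]$. Since $s\psi(s)\ge2\int_0^s(y\wedge\tau)\,dy$, we have $\Psi\ge2nb$. Also
\[
\operatorname{Var}X=m\E[(t+S)\psi(S)^2]\le m(t+2\tau)\Psi .
\]
Let $\Phi$ be the distribution function with density $\frac34(1-y^2)^+$, and set
\[
w^2=3\big(m(t+2\tau)\Psi+\tau^2\big),\qquad \varphi(x)=\Phi\Big(\frac{x-\E X-\tau}w\Big).
\]
For $0\le u\le2\tau$ we have $\E(X+u-\E X-\tau)^2\le w^2/3$, and therefore $\E\varphi'(X+u)\ge1/(2w)$. The inequality $\Phi(y)\le(3y+4)^2/32$, valid for all real $y$, gives $\E\varphi(X)\le19/32<3/5$. Thus \eqref{lower} yields
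\[
B\ge\Big(1-\frac b{22}\Big)\frac\Psi{2w}-\frac35\cdot\frac b{22}.
\]
The ratio $\Psi/w$ increases with $\Psi$. At $\Psi=2nb$,
\[
w^2=3n^2\Big(44+\frac{4mb}{1+mb}+\frac1{(1+mb)^2}\Big)\le144n^2 .
\]
Hence $\Psi/(2w)\ge b/12$, and $B\ge\frac b{22}(\frac{21}{12}-\frac35)>\frac b{20}$.

\emph{Overload.} The throughput is at most $m$. Together with \eqref{mono}, this gives $\max\{\lambda-m,\ell(m)\}\le\ell(\lambda)\le\lambda-m+\ell(m)$ for $\lambda\ge m$. The last assertion follows.
\end{proof}

By Little's formula the mean number of idle servers is $\Delta+\ell$. So
\[
J=\log\frac{\Delta+\ell}{\ell}=\log\Big(1+\frac{1-\rho}{\rho B_{m,n}}\Big)
\]
is the logarithm of the ratio of idle capacity to lost traffic.

\begin{thm}\label{T2}
There are absolute constants $0<c<C<\infty$ with the following property. For all $m,n\ge1$, all $0<\lambda<m$ and every positive service time with $\E S=1$, the root $I$ of \eqref{I} satisfies
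\[
cI\le J\le CI .
\]
\end{thm}

\begin{proof}
Put
\[
\kappa=\rho(e^{I/n}-1),\qquad h=\frac Id,\qquad\tau=\frac h\kappa,\qquad\delta=\frac\Delta{\lambda b},\qquad\xi=\min\Big\{\frac Yn,\frac1{1+mb}\Big\}.
\]
Then $0\le\xi\le1$ and $\E\xi=b$, and \eqref{I} becomes
\begin{equation}\label{root}
\E\big(e^{\kappa(Y\wedge\tau)}-1\big)=\frac1\rho-1=\frac\Delta\lambda=\delta b .
\end{equation}
In particular $\log(1/\rho)\le h\le I$. Steps 1 and 2 prove $J\ge cI$. Steps 3--5 prove $J\le CI$.

\smallskip
\emph{Step 1. Reductions for $J\ge cI$.}
By \eqref{mono} and Theorem \ref{T1}, $B\le5b$, so $J\ge\log(1+\delta/5)$.

Suppose that $\Delta\le mb$. Then $\rho\ge1-b>1/3$, $\delta\le3$ and $d\le2(1+mb)$. Since $\kappa\ge\rho I/n$, we get $\kappa(Y\wedge\tau)\ge I\xi/3$. By \eqref{root}, $I\le3\delta$, and $J\ge\delta/8\ge I/24$.

Suppose that $\Delta>mb$. Then $d\le1+2\Delta$ and $J\ge\log(6/5)$. If $h\le8\log(1/\rho)$, Lemma \ref{L0} and \eqref{mono} give $J\ge(2+\Delta)h/32\ge I/64$. It is therefore enough to prove that
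\begin{equation}\label{goalU}
\ell\le C\Delta e^{-cI}\qquad\text{when } I\ge1,\quad d\le1+2\Delta,\quad 1/\rho<e^{h/8}.
\end{equation}

\smallskip
\emph{Step 2. Proof of \eqref{goalU}.}
Let $p=\PP\{Y\ge\tau\}$. By \eqref{root}, $p(e^h-1)\le1/\rho-1$, whence
\begin{equation}\label{p}
p\le\frac18,\qquad mp\le\frac{\Delta e^{h/8}}{e^h-1}.
\end{equation}
Apply Lemma \ref{LU} with $\kappa/2$ in place of $\kappa$, the same $\tau$, and $a=A+\Delta/(4\lambda)$. We have $A\ge1-p\ge7/8$, so $a\ge7/8$ and $a\ge1/(4\rho)$. By Jensen's inequality and \eqref{root},
\[
A+p\le\E e^{\kappa(Y\wedge\tau)/2}\le\rho^{-1/2}.
\]

Consider the second term of \eqref{upper}. We have
\[
\tfrac12m\kappa H=m(A+p-1)\le\Delta\rho^{-1/2}\le\Delta e^{I/16}
\]
and $(1+\kappa a/2)^n\ge(1+\kappa/\rho)^{n/8}=e^{I/8}$. After summation of the geometric series, this term is at most $4\Delta e^{I/16}/(e^{I/8}-1)\le C\Delta e^{-I/16}$.

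For the first term, use $\sqrt{\lambda m}\le m-\Delta/2$ and $p\le1/8$ to obtain
\[
\lambda a\le\sqrt{\lambda m}-\lambda p+\Delta/4\le m-mp-\Delta/8 .
\]
The variable $M=m-N$ is binomial with success probability $p/(A+p)\le p$, and the first term is at most $2\E(M-mp-\Delta/8)^+$.

If $\Delta\le1$, then $h\ge I/3$. By \eqref{p} the first term is at most $2mp\le C\Delta e^{-I/4}$.

If $\Delta>1$, put $\sigma=h/8$, so that $\sigma\Delta\ge I/24$. By \eqref{p},
\[
mp(e^\sigma-1)\le\frac{\Delta e^\sigma}{1+e^\sigma+\dots+e^{7\sigma}}\le\frac\Delta7 .
\]
The inequalities $y^+\le e^{\sigma y}/\sigma$ and $e^\sigma-1-\sigma\le\sigma(e^\sigma-1)/2$ now give
\[
\E\Big(M-mp-\frac\Delta8\Big)^+\le\frac1\sigma\,e^{mp(e^\sigma-1-\sigma)-\sigma\Delta/8}\le\frac1\sigma\,e^{-3\sigma\Delta/56}\le24\Delta e^{-cI}.
\]
This proves \eqref{goalU}.

\smallskip
\emph{Step 3. Reductions for $J\le CI$.}
We have $\kappa\le(e^I-1)/n$ and $h\le(e^I-1)/(1+mb)$, so $\kappa(Y\wedge\tau)\le(e^I-1)\xi$. By convexity and \eqref{root}, $\delta\le\exp(e^I-1)-1$. In particular $\delta\le5I$ when $I\le1$.

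If $\Delta\le mb/40$, then \eqref{mono} and Theorem \ref{T1} give $\ell\ge mb/20-\Delta\ge mb/40$. Hence $J\le\Delta/\ell\le\min\{1,40\delta\}\le200I$. If $\Delta>mb/40$, then $\delta>1/40$, and so $I>1/200$. It is therefore enough to prove that
\begin{equation}\label{goalL}
\ell\ge c\Delta e^{-CI}.
\end{equation}

\smallskip
\emph{Step 4. Proof of \eqref{goalL} for $\rho\ge1/2$.}
Let $\psi(s)=s\wedge\tau_1$, where $\tau_1=n/d$. We claim that
\begin{equation}\label{lin}
\E\exp\big(2I\psi(Y)/n\big)\ge1/\rho .
\end{equation}
If $I\le n$, this follows from \eqref{root}, because $\kappa\le2I/n$. If $I>n$, both $I/n$ and $h$ are at least $\log(1/\rho)$, so the exponent is at least $2(Y\wedge1)\log(1/\rho)$. The density of $Y$ is at most 1, so $\E(Y\wedge1)\ge1/2$, and Jensen's inequality gives \eqref{lin}.

Define $\theta>0$ by
\[
\lambda\,\E[S(e^{\theta\psi(S)}-1)]=8\Delta .
\]
For nondecreasing $f$ we have $\E[Sf(S)]\ge\E f(Y)$. Also $e^{8y}-1\ge8(e^y-1)$. So \eqref{lin} implies that $\theta n\le16I$.

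Take $t=2n/\Delta\ge2\tau_1$, and let $X$ be as in Lemma \ref{LL}. Under the probability measure with density $e^{\theta X}/\E e^{\theta X}$, the intensity of the underlying Poisson process is multiplied by $e^{\theta\psi}$. Since $(t+s)\psi(s)\le(t+\tau_1)s$, the mean of $X$ increases by
\[
\lambda\E\big[(t+S)\psi(S)(e^{\theta\psi(S)}-1)\big]\le8\Delta(t+\tau_1)\le24n .
\]
Since $\psi e^{\theta\psi}\le(\tau_1+1/\theta)(e^{\theta\psi}-1)$ and $\tau_1\le n$, the variance of $X$ under the new measure is at most $24n(n+1/\theta)$. Let $x_1$ be a median of $X$ under that measure, and let $x_0=x_1+\tau_1$. A median is within one standard deviation of the mean, so
\[
\theta(x_0-\E X)\le25\theta n+\sqrt{24\theta n(\theta n+1)}\le C(1+I).
\]

Choose $\varphi(x)=\min\{1,e^{\theta(x-x_0)}\}$ in \eqref{lower}. On $\{X\le x_1\}$ the difference $\varphi(X+\psi(S))-\varphi(X)$ equals $e^{\theta(X-x_0)}(e^{\theta\psi(S)}-1)$, and elsewhere it is nonnegative. Moreover $\lambda-n/t\ge\lambda/2$ and $\Delta+n/t=3\Delta/2$. Hence
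\[
\ell\ge\Big(\frac12\cdot8\Delta\cdot\frac12-\frac{3\Delta}2\Big)\E e^{\theta(X-x_0)}\ge\frac\Delta2\,e^{-\theta(x_0-\E X)},
\]
which gives \eqref{goalL}.

\smallskip
\emph{Step 5. Proof of \eqref{goalL} for $\rho<1/2$.}
Now $m/2\le d\le3m$ and $h\ge\log2$. It follows that $mh\le2I$ and $m\le3I$. Also $\lambda\ge\rho\ge e^{-I}$. We shall block all the servers for a time $t$ and fill the waiting room meanwhile.

A Poisson variable with integer mean $j\ge1$ is at least $j$ with probability at least $1/2$. By thinning, a Poisson variable $Z_x$ with mean $x$ satisfies
\begin{equation}\label{poi}
\PP\{Z_x\ge j\}\ge\tfrac12\min\{1,x/j\}^j .
\end{equation}
We have $\lambda\tau=(m/d)I/(e^{I/n}-1)\ge\frac n3e^{-I/n}$. So for $t\ge6\tau$
\begin{equation}\label{fill}
\E(Z_{\lambda t}-n)^+\ge\tfrac12\E[Z_{\lambda t};Z_{\lambda t}>2n]=\frac{\lambda t}2\,\PP\{Z_{\lambda t}\ge2n\}\ge\frac{\lambda t}4\,e^{-2I}.
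\end{equation}

By \eqref{root},
\[
\frac1{2\rho}\le\int_0^{6\tau}(e^{\kappa y}-1)\Gb(y)\,dy+e^h\,\PP\{Y>6\tau\}.
\]
Since $\int_0^\infty(e^{\kappa y}-1)e^{-6\kappa y}y^{-1}dy=\log(6/5)<1/4$, one of the following holds:
\begin{enumerate}
\item[(i)] $\rho\,\PP\{Y>6\tau\}\ge e^{-h}/4$;
\item[(ii)] $\rho y\Gb(y)\ge e^{-6\kappa y}$ for some $y\in(0,6\tau]$.
\end{enumerate}
Use the system from the proof of Lemma \ref{LL}. In each case we mark some of the customers who arrive before time zero.

In case (i) put $k=1$ and $t=6\tau$. Mark the customers $(v,s)$ with $v<0$ and $v+s>t$. Their number is Poisson with mean $\lambda\PP\{Y>t\}$. Let $\mathcal E$ be the event that there are at least $m$ of them. By \eqref{poi},
\[
\PP(\mathcal E)\ge\tfrac12(e^{-h}/4)^m\ge\tfrac12e^{-CI}.
\]

In case (ii) put $k=\lceil6\tau/y\rceil$ and $t=ky\in[6\tau,12\tau]$. Mark the customers with $-t<v<0$ and $s>y$. Their number is Poisson with mean $\lambda ky\Gb(y)$. Let $\mathcal E$ be the event that there are at least $2km$ of them. As $y\Gb(y)\le1$, we have $e^{-6\kappa y}\le1/2$. Hence $k\le12h/(\kappa y)\le CI$, and
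\[
\PP(\mathcal E)\ge\tfrac12\big(\rho y\Gb(y)/2\big)^{2km}\ge\tfrac12e^{-24\kappa tm}\ge\tfrac12e^{-CI}.
\]

Suppose that $\mathcal E$ occurs and no marked customer is lost. Then at least $m$ marked customers are present throughout $[0,t]$. In case (i) this is clear. In case (ii) some server would otherwise complete $2k$ marked services within $(-t,t]$, which is impossible. So no customer arriving in $(0,t]$ starts service by time $t$, and at most $n$ of these arrivals are accepted.

The expected number of lost marked customers tends, as $T\to\infty$, to a limit not exceeding $k\ell$. The arrivals in $(0,t]$ are independent of the past. Thus \eqref{fill} gives
\[
\ell t\ge\big(\PP(\mathcal E)-k\ell\big)\frac{\lambda t}4\,e^{-2I}.
\]
It follows that $\ell\ge\PP(\mathcal E)/(k+4e^{3I})\ge ce^{-CI}$. Since $\Delta\le m\le3I$, we obtain \eqref{goalL}, and the theorem is proved.
\end{proof}

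Under additional assumptions the bounds take simpler forms. Recall that $G$ is NBUE if $Y\le_{st}S$ and NWUE if $Y\ge_{st}S$. These classes contain the NBU and NWU distributions, respectively.

\begin{cor}\label{Cor}
Let $m,n\ge1$ and $\E S=1$.
\begin{enumerate}
\item[(a)] If $\rho\le1$ and $\E S^2<\infty$, then $B_{m,n}\le3\E S^2/(2n)$.
\item[(b)] If $\rho<1$ and $\rho\,\E e^{\kappa Y}=1$ for some $\kappa>0$, then
\[
B_{m,n}\le\frac{3(1-\rho)}{\rho^2\big((1+\kappa/\rho)^n-1\big)} .
\]
\item[(c)] If $\rho=1$ and $G$ is NBUE, then $B_{m,n}\le2B^M_{m,n}$.
\item[(d)] If $\rho=1$ and $G_1$ precedes $G_2$ in the convex order, then the loss probability for $G_1$ is at most $100$ times that for $G_2$. In particular, $B_{m,n}\ge B^M_{m,n}/100$ if $G$ is NWUE.
\end{enumerate}
\end{cor}

\begin{proof}
Take $\tau=\infty$ and $a=A$ in Lemma \ref{LU}, so that $N=m$. For (a), take $\kappa=0$ and $\lambda=m$, and then use \eqref{mono}. For (b), note that $a=1/\rho$ and $\kappa H=1/\rho-1$.

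For (c), take $\kappa=0$ again. Then $R$ is distributed as $Y\le_{st}S$, so
\[
u_n\le\E V(n,S,\mathbf r')-z_n=\E\nabla V(n-1,S,\mathbf r')\le1 .
\]
By \eqref{tele} and \eqref{mono}, $B\le\min\{1/n,B_{m,0}\}$. This is at most twice \eqref{MM}.

For (d), $\PP\{Y>y\}=\E(S-y)^+$ increases in the convex order. Hence so does $b$, and Theorem \ref{T1} applies. An NWUE distribution has $\PP\{Y>y\}\ge\Gb(y)$, which integrates to $\PP\{Y>y\}\ge e^{-y}$. So it dominates the exponential distribution in the convex order.
\end{proof}

\section{Batch arrivals}\label{S5}

The bound of Corollary \ref{Cor}(a) extends to the critically loaded $M^X/GI/m/n$ system. Let the batch size $\beta\ge1$ and the service time have finite second moments, with $\E S=1$. Let customers arrive at total rate $\lambda=m$, and admit the members of a batch one by one while there is room. Then the fraction of customers lost satisfies
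\begin{equation}\label{batch}
B_{m,n}\le\frac1{2n}\Big(3\E S^2+\frac{\E\beta(\beta-1)}{\E\beta}\Big).
\end{equation}
Indeed, the regeneration argument and the comparisons in Properties \ref{P1} and \ref{P2} are unchanged. Put $V(n+j,\mathbf r)=V(n,\mathbf r)+j$. The arrival term of \eqref{back} becomes $(m/\E\beta)\,\E[V(q+\beta,\mathbf r)-V(q,\mathbf r)]$. Omitting the argument $\mathbf r$, we have
\[
\sum_{q=0}^{n-1}\big(V(q+\beta)-V(q)\big)=\sum_{j=0}^{\beta-1}\big(V(n+j)-V(j)\big)\le\beta\big(V(n)-V(0)\big)+\frac{\beta(\beta-1)}2 .
\]
Average as in Lemma \ref{LU}, with $\kappa=0$ and $\tau=\infty$, and sum over $q<n$. This gives
\[
n\alpha V(0,\mathbf 0)\le m(u_n-u_0)+\frac{m\,\E\beta(\beta-1)}{2\E\beta}.
\]
Since $u_n-u_0\le\frac32\E S^2$, letting $\alpha\to0$ proves \eqref{batch}. Two-sided estimates that are uniform in the batch size distribution are not obtained here.

\end{document}
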